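# A QUASI-INVARIANCE CRITERION FOR THE RELATIVE LIPSCHITZ CONTINUITY OF BOUNDED MULTIVALUED MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone mapping that is Lipschitz continuous in the Hausdorff metric is single-valued. We determine when multivalued monotone mappings are nevertheless Lipschitz continuous relative to a convex function, in the sense of a three-point inequality for its Bregman distance. Let $X$ be a separable Banach space, and let $W\subset X^*$ be symmetric, convex, weak* compact and separate the points of $X$. Every maximal monotone mapping with values in $W$ has this property if and only if $X^*$ carries a probability measure whose translates by elements of $W$ are bounded below by a fixed positive multiple of it. For the mappings $B^*GB$ of split problems in separable Hilbert spaces, with $G$ ranging over the maximal monotone mappings of bounded range, the criterion says that $B$ is of trace class. On bounded closed convex subsets of a Hilbert space, the inequality gives a constant-step scheme that converges linearly to the solution of an auxiliary variational inequality. The convex function is obtained nonconstructively.

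**Key Words and Phrases:** multivalued variational inequality, split problem, maximal monotone mapping, Bregman distance, quasi-invariant measure, trace class.

**2020 Mathematics Subject Classification:** 47H05, 49J40, 28C20, 47B10, 49Q22.

## 1. Introduction

Let $X$ be a separable real Banach space, and let $W\subset X^*$ be nonempty, symmetric, convex and weak* compact. Denote by $\mathcal M(W)$ the family of maximal monotone mappings $T:X\to2^{X^*}$ with values in $W$. The letters $H,H_1,H_2$ stand for separable real Hilbert spaces.

Given a closed convex set $K$, the *multivalued variational inequality problem* (in short, MuVIP) asks for $x\in K$ and $u\in T(x)$ with

$$\langle u,y-x\rangle\ge0,\quad\forall y\in K.\tag{1.1}$$

Nadezhkina and Takahashi [19] solved the single-valued Lipschitz case by a hybrid extragradient method. Censor *et al.* [9] passed to systems of multivalued problems. Djafari-Rouhani, Kazmi and Farid [12] combined such systems with a vector version of the split problem of [8]. In a split problem, a mapping $G$ on $H_2$ is coupled to $H_1$ by a bounded linear operator $B:H_1\to H_2$, and its pull-back to $H_1$ is $B^*GB$.

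Both [9] and [12] assume that the multivalued monotone mapping is Lipschitz continuous in the Hausdorff metric. This excludes every truly multivalued mapping (cf. Kenderov [16]). Indeed, if $u,u'\in T(x)$, there are $v_t\in T(x+td)$ with $v_t\to u'$ as $t\downarrow0$. Monotonicity gives $\langle u'-u,d\rangle\ge0$ for every $d$, so $u=u'$.

The obstruction can disappear when the squared norm is replaced by a nonsmooth convex function $f$. For $q\in\partial f(y)$, put $D_f(z;y,q)=f(z)-f(y)-\langle q,z-y\rangle$. We consider the condition

$$\langle u-v,z-y\rangle\le\langle p-q,x-y\rangle+D_f(z;y,q),\quad\forall z\in X,\tag{1.2}$$

for suitably matched $u\in T(x)$, $p\in\partial f(x)$ and $v\in T(y)$, $q\in\partial f(y)$. When $X=H$ and $f=\frac\beta2\|\cdot\|^2$, it reduces to $\|u-v\|\le\sqrt2\,\beta\|x-y\|$. Its infinitesimal counterpart is Lipschitz continuity in the Hessian metric of $f$:

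$$|\langle DT(x)a,b\rangle|^2\le D^2f(x)(a,a)\;D^2f(x)(b,b).\tag{1.3}$$

Conditions of this kind were introduced by Bauschke *et al.* [5], Antonakopoulos *et al.* [3] and Cohen *et al.* [10]. The condition of [10] is (1.2) with $\langle p-q,x-y\rangle$ replaced by the smaller quantity $D_f(y;x,p)$. In these works $f$ is part of the hypotheses. We ask instead when $f$ exists.

The answer depends on measures. Call $W$ *uniformly admissible* if there are a probability measure $\mu$ on the weak* Borel sets of $X^*$ and a number $\theta>0$ such that

$$\mu(C+w)\ge\theta\,\mu(C)\quad\text{for all Borel sets }C\text{ and all }w\in W.\tag{1.4}$$

This is a uniform form of quasi-invariance [6]. It is also the condition for additive noise to be differentially private [13, 15]. It always holds in finite dimensions, but it is a real restriction in infinite dimensions.

Motivated by [12], we prove the following dichotomy (Theorem 4.1).

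- If $W$ is uniformly admissible, then every $T\in\mathcal M(W)$ satisfies (1.2), and (1.3) in the sense of distributions, for some Lipschitz convex function $f$.
- If $W$ separates the points of $X$ and is not uniformly admissible, then some $T\in\mathcal M(W)$ fails even the case $a=b$ of (1.3), on every open convex set and for every continuous convex $f$.

For the mappings $B^*GB$ with $G$ of bounded range, the dividing line is the trace class (Corollary 4.1). For bricks $\prod_i[-a_i,a_i]\subset\ell_2$, it is the condition $\sum a_i^{2/3}<\infty$ (Corollary 4.2).

The closest structural results known to us go in other directions. Asplund [4] extracts a subdifferential from a monotone mapping, whereas we place one above it. Zajíček [25] and Veselý [23] study the points at which a monotone mapping is multivalued. The term "control" is borrowed from the theory of delta-convex mappings [24].

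Several ideas in the proofs come from earlier work. Transporting an integrand by a Brenier map follows Serre [22]. The maximizing argument in Lemma 3.2 is of the kind used by Kirchheim [17]. The measures in Section 4 are modelled on the Laplace and $K$-norm mechanisms [13, 15], and the scheme in Theorem 3.2 on Nemirovski's conceptual prox-method [20].

## 2. Preliminaries

For a finite-dimensional subspace $E\subset X$, let $W_E\subset E^*$ be the set of restrictions to $E$ of the elements of $W$. When computing in $E$, we identify $E$ and $E^*$ with $\mathbb R^n$ but keep their original norms $\|\cdot\|$. Euclidean length, Hilbert–Schmidt norm and volume are written $|\cdot|$. For symmetric matrices, $M:N=\operatorname{tr}MN$. The symmetric part of the derivative of a vector field $v$ is $\mathcal Ev$.

Let $\mathcal F_L(X)$ be the set of $L$-Lipschitz convex functions on $X$ that vanish at $0$. It is convex and compact for pointwise convergence, which on this set agrees with uniform convergence on compact sets. An $L$-Lipschitz convex function on a convex subset extends to such a function on the whole space by the formula $\inf_y\{f(y)+L\|x-y\|\}$.

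**Lemma 2.1.** [11, 21] *If $\mathcal G\subset X\times W$ is monotone and $x\in X$, then $\mathcal G\cup\{(x,w)\}$ is monotone for some $w\in W$.*

Hence a maximal element among the monotone subsets of $X\times W$ has full domain. It is also maximal in $X\times X^*$: a pair $(x,u)$ monotonically related to it satisfies $\langle u,d\rangle\le\max_{w\in W}\langle w,d\rangle$ for every $d$, so $u\in W$. Thus every monotone subset of $X\times W$ extends to a member of $\mathcal M(W)$, and these members have nonempty values.

Each $T\in\mathcal M(W)$ has convex weak* compact values and a norm$\times$weak* closed graph. Therefore $\sigma_T(x;d)=\max_{u\in T(x)}\langle u,d\rangle$ is upper semicontinuous in $x$. Together with monotonicity, this gives

$$\lim_{t\downarrow0}\sigma_T(x+td;d)=\sigma_T(x;d).\tag{2.1}$$

On a line parallel to $d$, the interval $\langle T(x),d\rangle$ is a single number outside a countable set. So the expressions in the next definition are well defined.

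**Definition 2.1.** Let $T\in\mathcal M(W)$, and let $f$ be continuous and convex.

(i) *$f$ dominates $T$ on an open convex set $U$* if, for all $x\in U$ and $d\in X$, the function
$$t\mapsto f(x+td)-\int_0^t\langle T(x+sd),d\rangle\,ds$$
is convex on $\{t:x+td\in U\}$.

(ii) *$f$ controls $T$* if, for all $x,a,b\in X$,
$$\partial_s\langle T(x+sa+tb),b\rangle\le\tfrac12(\partial_s^2+\partial_t^2)f(x+sa+tb)\quad\text{in }\mathcal D'(\mathbb R^2).\tag{2.2}$$

(iii) *$T$ is $f$-Lipschitz* if there is a set $\Gamma$ of triples $(y,q,v)$ such that the pairs $(y,q)$ form the graph of $\partial f$, the pairs $(y,v)$ form the graph of $T$, and (1.2) holds for all $(x,p,u),(y,q,v)\in\Gamma$.

We use (i) also for single-valued monotone mappings. For smooth $T$ and $f$, rescaling $a$ and $b$ shows that (2.2) is equivalent to (1.3).

**Lemma 2.2.** [14] *Let $\{\ell_j\}$ be a family of continuous affine functions on a compact convex set $\mathcal F$. If every finite nonnegative combination of the $\ell_j$ is nonnegative at some point of $\mathcal F$, then all the $\ell_j$ are nonnegative at a common point.*

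**Lemma 2.3.** [7, 18] *Let $r_0,r_1$ be compactly supported probability densities on $\mathbb R^n$. There is a convex function $f$ whose gradient maps $r_0\,dx$ to $r_1\,dx$. For any such $f$, the Alexandrov Hessian $Q$ satisfies $r_0=r_1(\nabla f)\det Q$ almost everywhere on $\{r_0>0\}$.*

We also use the area formula [2, Section 5.5]. If $\Psi$ is injective and approximately differentiable on a measurable set $\Sigma\subset\mathbb R^n$, then for every probability density $\rho$,

$$\int_\Sigma\rho(\Psi)\,|\det D\Psi|\,dx\le1.\tag{2.3}$$

For $M>0$ and $N\ge0$, put $\Phi(M,N)=\big(\operatorname{tr}(M^{1/2}NM^{1/2})^{1/2}\big)^2$. If $N>0$, then $N=PMP$ for a unique $P>0$, and

$$\Phi(M,N)=(\operatorname{tr}PM)^2=\min_{Q>0}\ \operatorname{tr}(Q^{-1}M)\operatorname{tr}(QN).\tag{2.4}$$

This is Alberti's formula [1]. It follows from the Cauchy–Schwarz inequality, with equality at $Q=P^{-1}$. Thus $\Phi$ is continuous, and in each variable it is nondecreasing, positively homogeneous and concave.

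## 3. Relatively Lipschitz mappings

We first derive the three-point inequality from its infinitesimal form.

**Theorem 3.1.** *Let $T\in\mathcal M(W)$ be controlled by a Lipschitz convex function $f$ on $X$. Then:*

(i) *$f$ dominates $T$ on $X$;*

(ii) *$\partial f=T+S$ for a monotone mapping $S$;*

(iii) *$T$ is $cf$-Lipschitz, where $c$ is an absolute constant.*

*Proof.* (i) Take $a=b$ in (2.2).

(ii) Fix $y$, and write $\sigma=\sigma_T(y;\cdot)$ and $d(s)=d_0+sd_1$. By (i), for each $\lambda>0$ the function

$$s\mapsto\frac{f(y+\lambda d(s))-f(y)}{\lambda}-\int_0^s\langle T(y+\lambda d(r)),d_1\rangle\,dr$$

is convex. As $\lambda\downarrow0$, every weak* cluster point $u$ of elements of $T(y+\lambda d(r))$ lies in $T(y)$. By monotonicity it satisfies $\langle u,d(r)\rangle=\sigma(d(r))$. Hence $\langle u,d_1\rangle$ is a subgradient of $r\mapsto\sigma(d(r))$, and the integrand converges to the derivative of this function for almost every $r$.

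It follows that $f'(y;\cdot)-\sigma$ is convex. Being continuous and positively homogeneous, it is the support function of a nonempty weak* compact convex set $S(y)$. Thus $\partial f(y)=T(y)+S(y)$.

Let $d=x-y$, and let $\psi(t)=f(y+td)-\int_0^t\langle T(y+sd),d\rangle ds$. By (2.1) and the convexity of $\psi$,

$$\max\langle S(y),d\rangle=\psi'_+(0)\le\psi'_-(1)=\min\langle S(x),d\rangle.$$

So $S$ is monotone.

(iii) Let $\Gamma_0=\{(y,v+s,v):v\in T(y),\ s\in S(y)\}$. Any two triples $(x,p,u),(y,q,v)\in\Gamma_0$ satisfy

$$0\le\langle u-v,x-y\rangle\le\langle p-q,x-y\rangle.\tag{3.1}$$

Fix two such triples and a point $z$. Put $a=x-y$, $b=z-y$ and $\xi=y+sa+tb$, and define

$$F=D_f(\xi;y,q),\quad m_1=\langle T(\xi)-v,a\rangle,\quad m_2=\langle T(\xi)-v,b\rangle,\quad\phi=sm_1+tm_2.$$

These are functions of $(s,t)$, defined almost everywhere. By (3.1), applied at $\xi$ and $y$, we have $0\le\phi\le sF_s+tF_t$ almost everywhere.

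On the triangle with vertices $(0,0),(1,0),(0,1)$,

$$0\le F\le\kappa:=\max\{F(1,0),F(0,1)\}.$$

Fix, once and for all, a smooth $\chi\ge0$ with compact support in the interior of this triangle and with $\int t\chi=1$. Convexity gives $|\nabla F|\le c_1\kappa$ on $\operatorname{supp}\chi$, so $0\le\phi\le c_1\kappa$ there. The constants $c_i$ depend only on $\chi$.

Monotonicity of $T$ at $\xi$ and $x$ gives

$$t\langle u-v,b\rangle\le(1-s)\langle u-v,a\rangle+\phi-m_1.$$

By (i) and (2.2), inside the triangle we have, in the sense of distributions,

$$-m_1=-\partial_s\phi+s\,\partial_sm_1+t\,\partial_sm_2\le-\partial_s\phi+sF_{ss}+\tfrac t2(F_{ss}+F_{tt}).$$

Test both inequalities against $\chi$ and move all derivatives onto the test function. This yields

$$\langle u-v,b\rangle\le c_2\big(\langle u-v,a\rangle+\kappa\big).$$

Both $\langle u-v,a\rangle$ and $F(1,0)$ are at most $\langle p-q,a\rangle$, while $F(0,1)=D_f(z;y,q)$. So (1.2) holds for $cf$, with $c=2c_2$ and $\Gamma=\{(y,cq,v):(y,q,v)\in\Gamma_0\}$. $\square$

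The next theorem shows that (1.2) can take the place of the Lipschitz condition in an iterative scheme.

**Theorem 3.2.** *Let $X=H$, and let $T\in\mathcal M(W)$ be $f$-Lipschitz, where $f$ is convex and $\Lambda$-Lipschitz. Let $K$ be nonempty, closed and convex, with diameter $\Delta<\infty$. Put $h=5f+\frac12\|\cdot\|^2$ and $R=\max_{w\in W}\|w\|$. Given $\zeta\in H$ and $(y_0,q_0,v_0)\in\Gamma$ with $y_0\in K$, let $y_{k+1}$ minimize $h+\langle v_k-\zeta,\cdot\rangle$ on $K$. Choose $q_{k+1}\in\partial f(y_{k+1})$ with*

$$\langle5q_{k+1}+y_{k+1}+v_k-\zeta,\ z-y_{k+1}\rangle\ge0,\quad\forall z\in K,\tag{3.2}$$

*and then choose $v_{k+1}$ with $(y_{k+1},q_{k+1},v_{k+1})\in\Gamma$.*

(i) *For $k\ge1$, $\|y_{k+1}-y_k\|\le2^{1-k}\sqrt{2\Lambda\Delta}$. The sequence $\{y_k\}$ converges strongly to the unique solution of the auxiliary problem $\zeta\in\partial h(y)+T(y)+N_K(y)$.*

(ii) *For each integer $m\ge1$, restarting the scheme $m$ times, with at most $m(\log_2m+3)$ evaluations of $T$ in all, gives a point $\bar y\in K$ with*

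$$\sup_{z\in K,\ z^*\in T(z)}\langle z^*,\bar y-z\rangle\le\frac{10\Lambda\Delta+\Delta^2/2+R\sqrt{2\Lambda\Delta}}{m}.$$

*Proof.* (i) The element $q_{k+1}$ exists by the subdifferential sum rule. Put $d_k=\langle q_{k+1}-q_k,y_{k+1}-y_k\rangle$. Adding two consecutive inequalities (3.2) and using (1.2), we get

$$5d_k+\|y_{k+1}-y_k\|^2\le\langle v_{k-1}-v_k,y_{k+1}-y_k\rangle\le d_{k-1}+D_f(y_{k+1};y_k,q_k)\le d_{k-1}+d_k.$$

Hence $4d_k+\|y_{k+1}-y_k\|^2\le d_{k-1}$. Since $d_0\le2\Lambda\Delta$, the estimate follows, and $y_k\to y\in K$.

Along a subsequence, $v_k$ and $q_{k+1}$ converge weakly to elements of $T(y)$ and $\partial f(y)$. Passing to the limit in (3.2) shows that $y$ solves the auxiliary problem. The solution is unique because $\partial h$ is strongly monotone.

(ii) Let $k=\lceil\log_2m\rceil+1$, and start from $x^0\in K$ and $\zeta^0\in\partial h(x^0)$. In run $j=0,\dots,m-1$, use $\zeta=\zeta^j$ and put

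$$y^j=y_k,\qquad x^{j+1}=y_{k+1},\qquad\zeta^{j+1}=5q_{k+1}+y_{k+1}.$$

For $z\in K$ and $z^*\in T(z)$, monotonicity, (3.2) and (i) give

$$\begin{aligned}\langle z^*,y^j-z\rangle&\le\langle\zeta^{j+1}-\zeta^j,z-x^{j+1}\rangle+R\|y^j-x^{j+1}\|\\&\le D_h(z;x^j,\zeta^j)-D_h(z;x^{j+1},\zeta^{j+1})+R\sqrt{2\Lambda\Delta}/m.\end{aligned}$$

Sum over $j$, take for $\bar y$ the mean of the $y^j$, and use $D_h(z;x^0,\zeta^0)\le10\Lambda\Delta+\Delta^2/2$. $\square$

The main result rests on the next two lemmas. The constant in the first does not depend on the dimension.

**Lemma 3.1.** *Assume (1.4), and choose $L$ with $\mu\{\|p\|<L\}>1/2$. Let $E\subset X$ be finite-dimensional.*

(i) *There is a continuous probability density $\rho$ on $E^*$ with $\int_{\|p\|\le L}\rho\ge1/2$ and $\rho(p+w)\ge\theta\rho(p)$ for all $p\in E^*$, $w\in W_E$.*

(ii) *For every smooth monotone $A:E\to W_E$, there is $f\in\mathcal F_{2L/\theta}(E)$ such that*

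$$\langle DA\,a,b\rangle\le\tfrac12(\partial_a^2+\partial_b^2)f\quad\text{in }\mathcal D'(E),\quad\forall a,b\in E.\tag{3.3}$$

*Proof.* (i) Convolve the image of $\mu$ in $E^*$ with a mollifier of small support.

(ii) By Lemma 2.2, it suffices to treat finitely many test functions $\varphi_j\ge0$ and vectors $a_j,b_j$. We need $f\in\mathcal F_{2L/\theta}(E)$ with

$$\sum_j\tfrac12\int f\,(\partial_{a_j}^2+\partial_{b_j}^2)\varphi_j\ \ge\ m:=\int r,\qquad r=\Big(\sum_j\varphi_j\langle DA\,a_j,b_j\rangle\Big)^+.\tag{3.4}$$

If $m=0$, take $f=0$. Otherwise put $Z=\int_{\|p\|\le L}\rho$. By Lemma 2.3, there is a convex $g$ whose gradient maps the density $r/m$ to $Z^{-1}\rho\,1_{\{\|p\|\le L\}}$. Infimal convolution with $L\|\cdot\|$ leaves $\nabla g$ unchanged almost everywhere on $\{r>0\}$. So we may assume $g\in\mathcal F_L(E)$.

Let $Q$ be the Alexandrov Hessian of $g$. On a set $\Sigma$ of full measure in $\{r>0\}$, the function $g$ is twice differentiable, $Q>0$, and

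$$\rho(\nabla g)\det Q=Zr/m.$$

The mapping $\Psi=\nabla g+A$ is injective on $\Sigma$. Indeed, $\Psi(x)=\Psi(x')$ forces $\langle\nabla g(x)-\nabla g(x'),x-x'\rangle=0$. Then $g$ is affine on $[x,x']$, and $Q(x)>0$ gives $x=x'$.

Put $J=Q^{-1/2}DA\,Q^{-1/2}$, and let $\beta$ be its Euclidean operator norm. Since $J+J^{\mathsf T}\ge0$,

$$|(I+J)\xi|^2\ge|\xi|^2+|J\xi|^2.$$

So all singular values of $I+J$ are at least $1$, and the largest is at least $\beta$. Hence $|\det(I+J)|\ge\beta$. Now (2.3) and (i) give

$$1\ge\int_\Sigma\rho(\nabla g+A)\,|\det(Q+DA)|\ge\theta\int_\Sigma\beta\,\rho(\nabla g)\det Q\ge\frac{\theta}{2m}\int_\Sigma\beta r.$$

Let $s=\frac12\sum_j\varphi_j\big(\langle Qa_j,a_j\rangle+\langle Qb_j,b_j\rangle\big)$. On $\Sigma$ we have $r\le\beta s$. By the Cauchy–Schwarz inequality,

$$\int s\ \ge\ \int_\Sigma\frac r\beta\ \ge\ \frac{m^2}{\int_\Sigma\beta r}\ \ge\ \frac{\theta m}{2}.$$

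The distributional Hessian of $g$ is at least $Q\,dx$. Therefore $f=2g/\theta$ satisfies (3.4). $\square$

**Lemma 3.2.** *Let $M,N$ be positive definite $n\times n$ matrices, let $U\subset\mathbb R^n$ be bounded and open, and let $\varepsilon>0$. There are a vector field $v$ and a symmetric matrix field $\tau$, both smooth with compact support in $U$, such that $\operatorname{div}\operatorname{div}\tau=0$, $M+\mathcal Ev>0$, $N+\tau>0$, and*

$$\int_U(M+\mathcal Ev):(N+\tau)\ge(1-\varepsilon)\,|U|\,\Phi(M,N).$$

*Proof.* For $n=1$, take $v=0$ and $\tau=0$. Let $n\ge2$, and write $N=PMP$. Make the substitution

$$x=P^{1/2}x',\qquad v'=P^{1/2}v,\qquad\tau'=P^{-1/2}\tau P^{-1/2}.$$

It replaces both $M$ and $N$ by $P^{1/2}MP^{1/2}$. By (2.4), we may therefore assume $M=N$ and $\Phi(M,N)=(\operatorname{tr}M)^2$.

Consider the fields $v\in C_c^\infty(U;\mathbb R^n)$ with $\operatorname{div}v=0$ and $Y:=M+\mathcal Ev>0$, and take $\tau=\mathcal Ev$. Then $\operatorname{div}\operatorname{div}\tau=\Delta\operatorname{div}v=0$ and $|Y|\le\operatorname{tr}Y=\operatorname{tr}M$. It remains to show that the supremum $s$ of $\int_U|Y|^2$ over these fields equals $|U|(\operatorname{tr}M)^2$.

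Fix such a $v$, and let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $Y$. Choose finitely many disjoint balls in $U$, so small that the oscillation of $Y$ on each is less than $\frac14\inf_U\lambda_n$. In a ball with centre $x_0$, use orthonormal coordinates along the eigenvectors $e_1,\dots,e_n$ of $Y(x_0)$. Take a cutoff $0\le\chi\le1$ supported in the ball, and put

$$\psi=\lambda_2(x_0)k^{-2}\chi\cos kx_1,\qquad w=(\partial_2\psi)e_1-(\partial_1\psi)e_2.$$

Then $\operatorname{div}w=0$ and

$$\mathcal Ew=\tfrac12\lambda_2(x_0)\chi\cos kx_1\,(e_1\otimes e_2+e_2\otimes e_1)+O(1/k).$$

Adding the leading term to $Y(x_0)$ leaves all eigenvalues at least $\lambda_n(x_0)/2$. So $Y+\mathcal Ew>0$ for large $k$. As $k\to\infty$, the increase in $\int|Y|^2$ tends to $\frac14\lambda_2(x_0)^2\int\chi^2$.

Letting the balls shrink and the cutoffs exhaust $U$, we obtain

$$s\ge\int_U|Y|^2+\tfrac14\int_U\lambda_2^2.$$

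Thus $\lambda_2\to0$ in $L^2(U)$ along a maximizing sequence. Since $0\le\operatorname{tr}M-\lambda_1\le(n-1)\lambda_2$ and $|Y|\ge\lambda_1$, this gives $s=|U|(\operatorname{tr}M)^2$. $\square$

## 4. Main Result

**Theorem 4.1.** *Let $X$ be a separable real Banach space, and let $W\subset X^*$ be nonempty, symmetric, convex and weak\* compact. Consider the following statements.*

(a) *$W$ is uniformly admissible.*

(b) *Every $T\in\mathcal M(W)$ is controlled by a Lipschitz convex function on $X$.*

(c) *Every $T\in\mathcal M(W)$ is $f$-Lipschitz for some Lipschitz convex function $f$ on $X$.*

(d) *Every $T\in\mathcal M(W)$ is dominated by a continuous convex function on some nonempty open convex set.*

*Then* (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d). *If $W$ separates the points of $X$, all four statements are equivalent. Under* (a), *the function in* (b) *can be taken $2L/\theta$-Lipschitz whenever $\mu\{\|p\|<L\}>1/2$.*

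*Proof.* The proof consists of five claims.

**Claim 4.1.** (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d).

*Proof.* Assume (a). Let $T\in\mathcal M(W)$, and let $E\subset X$ be finite-dimensional. The mapping $x\mapsto T(x)|_E$ is single-valued almost everywhere on $E$. Its convolution $A_\delta$ with a mollifier $\eta_\delta$ is smooth and monotone, with values in $W_E$.

Lemma 3.1 gives $f_\delta\in\mathcal F_{2L/\theta}(E)$ satisfying (3.3) for $A_\delta$. The smooth pair $A_\delta*\eta_\delta$, $f_\delta*\eta_\delta$ satisfies (3.3) pointwise. Hence it satisfies (2.2) for all $x,a,b\in E$.

Let $\delta\to0$. By the upper semicontinuity of $\sigma_T(\cdot\,;\pm b)$, we have $\langle(A_\delta*\eta_\delta)(x),b\rangle\to\langle T(x),b\rangle$ at every point where the latter is a single number. This covers almost every point of each parametrized plane in (2.2). A locally uniform subsequential limit of $f_\delta*\eta_\delta$ therefore satisfies (2.2) for $T$ and all $x,a,b\in E$. Extend this limit to $X$.

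So, for each $E$, the members of $\mathcal F_{2L/\theta}(X)$ that satisfy (2.2) for all $x,a,b\in E$ form a nonempty closed set. These sets decrease as $E$ grows. By compactness they have a common point, which proves (b).

Theorem 3.1 gives (b)$\Rightarrow$(c).

Assume (c). Taking $z=x$ in (1.2) gives $\langle u-v,x-y\rangle\le2\langle p-q,x-y\rangle$. Thus, for any triples $(x+td,p_t,u_t)\in\Gamma$, the function $t\mapsto\langle2p_t-u_t,d\rangle$ is nondecreasing. Its primitive is convex, so $2f$ dominates $T$ on $X$. This proves (d).

From now on, assume (d) and assume that $W$ separates the points of $X$.

**Claim 4.2.** There is $L$ such that, for every finite-dimensional $E\subset X$, every smooth monotone $A:E\to W_E$ is dominated on $E$ by a member of $\mathcal F_L(E)$.

*Proof.* Suppose not. For each $j\ge1$, choose $A_j:E_j\to W_{E_j}$ that no member of $\mathcal F_{4^j}(E_j)$ dominates. By extension and compactness, there is $R_j$ such that no $4^j$-Lipschitz convex function dominates $A_j$ on $\{\xi\in E_j:\|\xi\|<R_j\}$.

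Lift the values of $A_j$ to $W$. By Lemma 2.1, the lifted mapping extends to a single-valued monotone mapping $t_j:X\to W$. Let $\{x_j\}$ be a sequence that visits every ball of $X$ infinitely often. The mapping

$$x\mapsto\sum_{j\ge1}2^{-j}\,t_j\big(jR_j(x-x_j)\big)$$

is monotone with values in $W$. Let $T\in\mathcal M(W)$ extend it.

By (d), some convex $f$ dominates $T$ on a ball $U$. After shrinking $U$, we may assume that $f$ is $\Lambda$-Lipschitz there. All terms of the series are monotone, so $f$ dominates each of them on $U$.

Choose $j$ with $2^j\ge\Lambda$ and $\{x:\|x-x_j\|<1/j\}\subset U$. The function

$$\xi\mapsto2^jjR_j\,f\big(x_j+\xi/(jR_j)\big),\qquad\xi\in E_j,\ \|\xi\|<R_j,$$

is $4^j$-Lipschitz and dominates $A_j$. This is a contradiction.

Now fix a finite-dimensional $E\ne\{0\}$. Since $W$ separates points, $W_E$ has nonempty interior. Put

$$g(x)=\log\int_{W_E}e^{\langle w,x\rangle}\,dw.$$

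Then $\nabla g(x)\in W_E$, and $D^2g(x)>0$ is the covariance matrix of the probability measure on $W_E$ proportional to $e^{\langle w,x\rangle}dw$. Replacing $x$ by $x-y$ multiplies the density of this measure by a factor of at least $\exp(-2|y|\max_{W_E}|w|)$. So there is $\delta>0$ with

$$D^2g(x-y)\ge\tfrac12D^2g(x)\quad\text{for all }x\text{ and all }|y|\le\delta.\tag{4.1}$$

**Claim 4.3.** There is a smooth $2L$-Lipschitz convex function $F$ on $E$ with $D^2F>0$ and $\operatorname{tr}\big((D^2F)^{-1}D^2g\big)\le1$ everywhere.

*Proof.* We first find $f\in\mathcal F_L(E)$ such that

$$\int f\,\operatorname{div}\operatorname{div}(\varphi N)\ge\int\varphi\,\Phi(D^2g,N)\tag{4.2}$$

for all test functions $\varphi\ge0$ and all constant matrices $N>0$. By Lemma 2.2 and the concavity and homogeneity of $\Phi$, it suffices to show that, for each finite sum $\Xi=\sum_j\varphi_jN_j$,

$$\max_{f\in\mathcal F_L(E)}\int f\,\operatorname{div}\operatorname{div}\Xi\ \ge\ \int\Phi(D^2g,\Xi).\tag{4.3}$$

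At each point, $\Xi$ is either zero or positive definite. Given $\varepsilon\in(0,1)$, choose finitely many disjoint open cubes $U_i$ and constant positive definite matrices $M_i,N_i'$ such that $M_i\le D^2g$ and $N_i'\le\Xi$ on $U_i$, and

$$\sum_i|U_i|\,\Phi(M_i,N_i')\ge\int\Phi(D^2g,\Xi)-\varepsilon.$$

Let $v_i,\tau_i$ be given by Lemma 3.2 for $M_i,N_i',U_i$, and put $A=\nabla g+\sum_iv_i$. Then $\mathcal EA>0$, so $A$ is monotone. For any $x,d$ and all large $t$,

$$\langle A(x),d\rangle\le\langle A(x+td),d\rangle=\langle\nabla g(x+td),d\rangle\le\max_{w\in W_E}\langle w,d\rangle.$$

Hence $A$ takes its values in $W_E$.

By Claim 4.2, some $f\in\mathcal F_L(E)$ dominates $A$. Thus $D^2f\ge\mathcal EA\,dx$ as matrix-valued measures. The field $\Xi+\sum_i\tau_i$ is positive semidefinite and has the same double divergence as $\Xi$. Therefore

$$\begin{aligned}\int f\,\operatorname{div}\operatorname{div}\Xi&\ge\int\mathcal EA:\Big(\Xi+\sum_i\tau_i\Big)\ge\sum_i\int_{U_i}(M_i+\mathcal Ev_i):(N_i'+\tau_i)\\&\ge(1-\varepsilon)\Big(\int\Phi(D^2g,\Xi)-\varepsilon\Big).\end{aligned}$$

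This proves (4.3), and hence (4.2).

Let $F=2f*\eta_\delta$, where the mollifier is supported in $\{|y|\le\delta\}$. Fix $x$, and put $Q=D^2F(x)$ and $M=D^2g(x)$. By (4.1) and (4.2), $Q:N\ge\Phi(M,N)$ for all $N>0$.

Take $N=PMP$ with $P=(Q+\varepsilon I)^{-1}$. By (2.4),

$$(\operatorname{tr}PM)^2\le Q:PMP\le\operatorname{tr}PM.$$

So $\operatorname{tr}\big((Q+\varepsilon I)^{-1}M\big)\le1$ for every $\varepsilon>0$. Since $M>0$, it follows that $Q>0$ and $\operatorname{tr}(Q^{-1}M)\le1$.

**Claim 4.4.** There is a probability density $\rho_E$ on $E^*$ such that $\rho_E(p+w)\ge e^{-2}\rho_E(p)$ for all $p\in E^*$, $w\in W_E$, and

$$\int\|p\|\,\rho_E(p)\,dp\le C_0:=2L+7\max_{w\in W}\|w\|.$$

*Proof.* Claim 4.3 gives $\det D^2(F+g)\le e\det D^2F$. The gradients of $F$ and $F+g$ are injective, so

$$|\nabla(F+g)(E)|\le e\,|\nabla F(E)|.$$

The range of the gradient of a differentiable convex function lies between the domain of its conjugate and the interior of that domain. So these sets have equal volume.

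Let $\Omega$ be the closure of $\operatorname{dom}F^*$. It is a convex body contained in $\{\|p\|\le2L\}$. We have $\operatorname{int}W_E\subset\operatorname{dom}g^*$ and $\operatorname{dom}F^*+\operatorname{dom}g^*\subset\operatorname{dom}(F+g)^*$. Therefore

$$|\Omega+W_E|\le e\,|\Omega|.$$

By the Brunn–Minkowski inequality, $t\mapsto\log|\Omega+tW_E|$ is concave. Hence $|\Omega+kW_E|\le e^k|\Omega|$ for all integers $k\ge1$.

Put $d(p)=\min\{t\ge0:p\in\Omega+tW_E\}$, and let $\rho_E$ be proportional to $e^{-2d}$. Since $|d(p+w)-d(p)|\le1$ for $w\in W_E$, the first assertion holds. The normalizing constant is finite and at least $|\Omega|$, so

$$\int d\,\rho_E\le\sum_{k\ge1}k\,e^{-2(k-1)}e^k<7.$$

The second assertion follows from $\|p\|\le2L+d(p)\max_{w\in W}\|w\|$.

**Claim 4.5.** $W$ is uniformly admissible.

*Proof.* If $\dim X<\infty$, this is Claim 4.4. Otherwise, take increasing subspaces $E_n$ of dimension $n$ with dense union.

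For fixed $k$, the images in $E_k^*$ of the measures $\rho_{E_n}dp$, $n\ge k$, have first moment at most $C_0$. They are therefore tight. A diagonal subsequence converges weakly, for every $k$, to consistent probability measures $\mu_k$. These again have first moment at most $C_0$. Testing against nonnegative bounded continuous functions shows that they satisfy (1.4) for $W_{E_k}$, with $\theta=e^{-2}$.

Kolmogorov's theorem gives a probability measure $\mu$ with marginals $\mu_k$ on the space of all linear functionals on $\bigcup_kE_k$. By monotone convergence,

$$\int\sup_k\big\|p|_{E_k}\big\|\,d\mu(p)\le C_0.$$

So $\mu$ is concentrated on $X^*$. Inequality (1.4) holds on the algebra of cylinder sets. This algebra generates the weak* Borel sets, so (1.4) holds on all of them by the monotone class theorem.

Theorem 4.1 is proved. $\square$

We now apply the criterion to split problems. The trace norm of $B$ is denoted by $\|B\|_1$.

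**Corollary 4.1.** *For a bounded linear operator $B:H_1\to H_2$, the following are equivalent.*

(i) *$B$ is of trace class.*

(ii) *For every maximal monotone $G$ on $H_2$ with bounded range, $B^*GB$ is $f$-Lipschitz for some Lipschitz convex $f$.*

(iii) *For every such $G$, the mapping $B^*GB$ is dominated by a continuous convex function on some nonempty open convex set.*

*Under* (i), *if $G$ takes values in the unit ball, then $f$ can be taken $C\|B\|_1$-Lipschitz with an absolute constant $C$.*

*Proof.* We may assume that $B\neq0$ and that $G$ takes values in the unit ball. Let $W$ be the image of this ball under $B^*$. If $(x,u)$ is monotonically related to $B^*GB$, then (2.1) gives $\langle u,d\rangle\le\sigma_G(Bx;Bd)$ for all $d$, so $u\in B^*G(Bx)$. Thus $B^*GB\in\mathcal M(W)$.

(i)$\Rightarrow$(ii). Let $a_i>0$ be the singular values of $B$, with corresponding orthonormal vectors $e_i\in H_1$. Put $b_i=(a_i\|B\|_1)^{1/2}$. Let $\mu$ be the law of $\sum_ib_i\xi_ie_i$, where the $\xi_i$ are independent with density $\frac12e^{-|t|}$.

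For $w=\sum_iw_ie_i\in W$, we have $\sum_i|w_i|/b_i\le(\sum_ia_i^2/b_i^2)^{1/2}=1$. So (1.4) holds with $\theta=e^{-1}$. Moreover $\int\|p\|^2d\mu=2\|B\|_1^2$, so we may take $L=3\|B\|_1$. Theorems 4.1 and 3.1 give (ii) and the stated bound.

(ii)$\Rightarrow$(iii) follows as in Claim 4.1.

(iii)$\Rightarrow$(i). The set $W$ separates the points of $H_0=(\ker B)^\perp$. Let $T\in\mathcal M(W)$ act on $H_0$. The set

$$\{(Bx,w):x\in H_0,\ \|w\|\le1,\ B^*w\in T(x)\}$$

is monotone. By Lemma 2.1 it extends to a maximal monotone $G$ with values in the unit ball, and then $B^*GB=T$ on $H_0$. The mapping $B^*GB$ is invariant under translations by $\ker B$. Restricting a dominating function to a suitable translate of $H_0$ therefore gives (d) on $H_0$. Hence $W$ is uniformly admissible.

Let $E\subset H_0$ be finite-dimensional, and put $M=((B|_E)^*B|_E)^{1/2}$. Then $W_E$ is the image of the unit ball of $E$ under $M$. Apply (2.3) to $\Psi(p)=p+Mp/L$ on $\{\|p\|\le L\}$, with the density of Lemma 3.1(i). We get

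$$1\ge\tfrac\theta2\det(I+M/L)\ge\frac{\theta}{2L}\operatorname{tr}M.$$

So $\|B|_E\|_1\le2L/\theta$ for every $E$, and $B$ is of trace class. $\square$

The threshold depends on the shape of $W$ as well as on the lengths of its axes.

**Corollary 4.2.** *Let $X=\ell_2$, $1\le q\le\infty$ and $a_i>0$. Suppose that $W=\{w:\|(w_i/a_i)\|_q\le1\}$ is a bounded subset of $\ell_2$. Then* (a)–(d) *hold if and only if*

$$\sum_ia_i^r<\infty,\qquad\frac1r=\frac32-\frac1q.$$

*Proof.* Let $q'$ be the conjugate exponent, so that $1/r=1/q'+1/2$. If the series converges, use the product measure of Corollary 4.1 with $b_i=a_i^{r/2}$. Then $\sum b_i^2<\infty$, and $\sum|w_i|/b_i\le\|(a_i/b_i)\|_{q'}<\infty$ on $W$. So (a) holds.

Conversely, assume (a), and let $E$ be spanned by the first $n$ unit vectors. Let $\nu$ be the normalized restriction to $\{\|p\|\le L\}$ of the density in Lemma 3.1(i). Put $b_i^2=2\int p_i^2\,d\nu$. Then $\sum b_i^2\le2L^2$ and $\nu\{|p_i|<b_i\}\ge1/2$.

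For $w\in W_E$ with $w_i\ge0$, define

$$\Psi(p)_i=p_i+w_i\max\{-1,\min\{p_i/b_i,1\}\}.$$

This mapping is injective, $\Psi(p)-p\in W_E$, and its Jacobian is at least $\sum_i(w_i/b_i)1_{\{|p_i|<b_i\}}$. By (2.3), $\sum_iw_i/b_i\le4/\theta$. Hence $\|(a_i/b_i)_{i\le n}\|_{q'}\le4/\theta$. Hölder's inequality gives $\|(a_i)_{i\le n}\|_r\le4\sqrt2\,L/\theta$ for every $n$. $\square$

For a general monotone mapping on $X$, Zajíček [25] covered the points of multivaluedness by countably many Lipschitz hypersurfaces, and Veselý [23] refined the class of hypersurfaces. Under (a), the conclusion is the same as for subdifferentials.

**Corollary 4.3.** *If $W$ is uniformly admissible, then the set of points at which a mapping $T\in\mathcal M(W)$ is multivalued is covered by countably many delta-convex hypersurfaces.*

*Proof.* By Theorems 4.1 and 3.1(ii), $\partial f=T+S$ with $f$ continuous and convex. So $f$ is not Gâteaux differentiable at these points. By [26], the points of Gâteaux nondifferentiability of a continuous convex function on a separable Banach space admit such a covering. $\square$

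**Remark 4.1.** If $f_i$ controls $T_i$ for $i=1,\dots,N$, then $\sum_if_i$ controls every $T_i$. Thus one convex function serves a whole finite system of unrelated mappings with values in uniformly admissible sets, and it does not depend on the constraint sets. This function is obtained by compactness, so Theorem 3.2 is not a black-box complexity bound: its subproblems involve $f$. We do not assert the stronger inequality of [10], nor the convergence of the unmodified Euclidean scheme of [12] for multivalued mappings.
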